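# Inferring Causation from Branchings: Polynomial Algorithms and Hardness Results

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian averaging of causal assertions over branchings, the network structures in which no node has more than one parent. For these structures, the best network and the posterior probability of any arc can be found in polynomial time. First, we show that the probability that one variable causes another, possibly through intermediate variables, is nonetheless #P-hard to compute, even for binary data and uninformative priors. The same follows for the probability that a loop-erased random walk visits a given node. Next, we classify all propositions about direct and indirect causation among a fixed number of variables. For score-equivalent metrics, each is either computable in cubic time or #P-hard, and a finite test tells which. Finally, we show that score equivalence lets us approximate the probability of causation with small relative error and find the best network containing a causal assertion. With likelihood equivalence alone, both tasks are NP-hard.

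## 1 Introduction

Chickering, Geiger, and Heckerman (1995), herein referred to as CGH, propose that causal conclusions be drawn by averaging the assertions of many learned networks. They also identify a boundary for search. Finding the best structure with at most $k$ parents per node takes polynomial time for $k=1$ and is NP-hard for $k>1$, whether or not the metric is score equivalent. In this paper, we ask which causal propositions can be averaged in their easy case, $k=1$.

One might expect that all of them can. The sum of the scores is a determinant, and the probability of an arc is a ratio of determinants [Meilă and Jaakkola, 2006]. To know whether an intervention on $x$ can affect $y$, however, we need the probability of a directed *path* from $x$ to $y$.

Earlier work does not settle the complexity of this probability. The exact algorithms for general structures take exponential time [Parviainen and Koivisto, 2011, Chen et al., 2015]. Harviainen and Koivisto (2023) show that summing over general structures is #P-hard, and McDonald and Satta (2007) obtain hardness for trees when the score couples many arcs. In our setting, the sum of the scores is easy. In probability theory, the corresponding question for a random spanning tree is called the problem of predecessors [Poghosyan and Priezzhev, 2011]. Kenyon and Wilson (2015) compute such probabilities for planar graphs. We know of no earlier algorithm or hardness result for general undirected graphs.

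In Section 3, we state a test that separates the tractable propositions from the #P-hard ones. Every nontrivial proposition that speaks only of paths fails the test. In Section 4, we give algorithms for exact averaging, approximate averaging, and search. In Section 5, we show that the last two depend on score equivalence. The proof of #P-hardness is in the Appendix.

## 2 Review of Averaging over Branchings

Let $U$ be a domain of $n$ variables. A *branching* is an acyclic structure on $U$ in which each node has at most one parent. All posterior probabilities in this paper are conditioned on the structure being a branching.

For a decomposable metric with local scores $s$, give the arc $v\to u$ the weight
$$w(u,v)=s(u|v)/s(u|\emptyset).$$
The posterior probability of a branching is proportional to the product of its arc weights, which we take to be positive rationals. A metric is *likelihood equivalent* if structures that represent the same independence assertions have the same likelihood. It is *score equivalent* if they also have the same prior probability. CGH observe that score equivalence gives $w(u,v)=w(v,u)$, so that moving the root of a tree does not change the score.

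Our hardness results use the BDeu likelihood, which is the likelihood-equivalent Dirichlet likelihood with uniform prior expectations. Its equivalent sample size $N'$ may be any fixed positive rational. Hardness is with respect to polynomial-time Turing reductions.

We use two forms of the matrix-tree theorem [Chaiken, 1982]. Both are polynomial identities, and so hold for complex weights. The weight of a set of edges is the product of their weights.

1. Give each node $u$ a further weight $r(u)$, used when $u$ is a root. Let $M_{uu}=r(u)+\sum_v w(u,v)$ and $M_{uv}=-w(u,v)$. Then $\det M$ is the total weight of all branchings. The total weight of those in which $x$ is the root of the tree containing $y$ is $r(x)\,\mathrm{adj}(M)_{yx}$.

2. Let $L$ be the Laplacian of a weighted undirected graph, and let $L_{-S}$ be $L$ without the rows and columns of a nonempty node set $S$. Then $\det L_{-S}$ is the total weight of the spanning forests in which each tree contains exactly one node of $S$.

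We can fix the parent of a node, or make it a root, by setting its other weights to zero. The first form therefore lets us sample branchings one parent at a time. Consequently, any posterior probability can be estimated with small *absolute* error. Our concern is with exact values and with relative error, which is what a Bayes factor for an unlikely hypothesis requires.

## 3 Causal Propositions

We write $x\to y$ if the structure contains that arc, and we say that $x$ *causes* $y$ if it contains a directed path from $x$ to $y$. A *causal proposition* $\phi$ is a Boolean formula whose atoms have these two forms and involve a fixed list of distinct variables. We call these variables *marked*.

$\phi$-AVERAGE
INSTANCE: Variables $U$, a complete database, a decomposable metric with weights $w$, and a choice of the marked variables.
QUESTION: What is the posterior probability of $\phi$?

Add an unmarked node $\rho$, and join it to every root by an edge of weight one. Branchings on $U$ then correspond to spanning trees on $U\cup\{\rho\}$, directed away from $\rho$. For any tree $T$ that contains the marked nodes and has an unmarked root, let $\phi(T)\in\{0,1\}$ be the truth value of $\phi$. The following operations and their inverses leave this value unchanged, and we call them *neutral*:

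- contracting an edge between two unmarked nodes;
- deleting an unmarked leaf other than the root.

In particular, it is neutral to subdivide an edge that has an unmarked endpoint.

A *test forest* is a forest of three trees that together contain the root and the marked nodes. It has four distinct unmarked *terminals*: $a$ in the first tree, $b$ in the second, and $c$ and $d$ in the third. For $u,v\in\{c,d\}$, let $T_{uv}$ be the tree obtained by adding the edges $au$ and $bv$. We say that $\phi$ is *balanced* if, for every test forest,
$$\phi(T_{cd})+\phi(T_{dc})=\phi(T_{cc})+\phi(T_{dd}).\tag{1}$$
Neutral operations reduce any test forest to one whose size is linear in the number of marked nodes. Thus, balance can be checked in finite time.

**Theorem 1** *If $\phi$ is balanced, then $\phi$-AVERAGE can be solved in polynomial time, with $O(n^3)$ arithmetic operations, for every score-equivalent metric. Otherwise, it is #P-hard, even for binary variables, the BDeu likelihood, and a uniform prior on structures.*

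We prove the first statement in Section 4.1 and the second in the Appendix.

For example, a proposition about arcs alone is balanced, because the directions of the edges of a test forest in $T_{uv}$ depend on at most one of $u$ and $v$. In contrast, "$x$ causes $y$" is not balanced. Take $a$ to be the root, join $b$ to $y$, and join both $c$ and $d$ to $x$. The two sides of Equation 1 are then 2 and 0.

Some balanced propositions do involve paths. One is
$$(x\to z\text{ and }z\text{ causes }y)\quad\text{or}\quad(z\to x\text{ and }x\text{ does not cause }y).$$
Its value is the indicator of $z\to x$ plus the signed number of times that the path from the root to $y$ crosses the edge $xz$. This path depends on both $u$ and $v$ only if it runs between the first two trees. In that case, its crossings within the third tree cancel between $T_{cd}$ and $T_{dc}$.

Call the root and the marked nodes the *boundary*. For a tree $T$, let $E$ be its set of edges between marked nodes, and let $\pi$ be the partition of the boundary given by the components of $T-E$.

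**Lemma 2** *If $\phi$ is balanced, then $\phi(T)$ depends only on $E$ and $\pi$.*

**Proof:** Suppose that a marked node $x$ has two unmarked neighbors $a$ and $b$. Delete $xa$ and $xb$, and attach new leaves $c$ and $d$ to $x$. In the resulting test forest, $T_{cd}$ and $T_{dc}$ are neutral subdivisions of $T$. After deletion of the unused leaf, $T_{cc}$ and $T_{dd}$ are the same tree $T'$. Equation 1 gives $\phi(T)=\phi(T')$. The tree $T'$ has the same $E$ and $\pi$, and $x$ has one fewer unmarked neighbor.

Repeat until no marked node has two unmarked neighbors. The unmarked nodes of each component of $T-E$ are now connected. Contract them to one node, and delete that node if it is a leaf other than the root. The result is determined by $E$ and $\pi$. □

**Corollary 3** *Suppose that all atoms of $\phi$ have the form "$x$ causes $y$," and that $\phi$ is true in some branching and false in another. Then $\phi$-AVERAGE is #P-hard under the restrictions of Theorem 1.*

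**Proof:** Subdividing every edge does not change such a proposition. It makes $E$ empty and $\pi$ a single block. If $\phi$ were balanced, Lemma 2 would therefore make it constant. □

## 4 Methods for Score-Equivalent Metrics

In this section, the weights are symmetric.

### 4.1 Exact Averaging

We show that, for a balanced proposition, the nodes outside the boundary can be eliminated by the star–mesh rule for electrical networks. The expression $R_{abcd}$ in the proof is a known relation among partitions of four nodes [Caracciolo et al., 2007, Kenyon and Wilson, 2011].

**Theorem 4** *If $\phi$ is balanced, then its posterior probability can be computed with $O(n^3)$ arithmetic operations on numbers of polynomial length.*

**Proof:** The normalizing constant is a determinant. To compute the numerator, we treat each of the constantly many sets $E$ separately. We factor out the weight of $E$, and then set all weights between marked nodes to zero.

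Introduce a commuting variable $f_{uv}=f_{vu}$ for each pair of nodes, and identify a monomial with a multiset $F$ of edges. If $E$ together with $F$ is a spanning tree, let $\psi(F)$ be the value of $\phi$ on that tree after every edge of $F$ is subdivided. Otherwise, let $\psi(F)=0$. Extend $\psi$ linearly. Because repeated edges contribute zero, the sum that we need is
$$\psi\Big(\exp\sum_{u<v}w(u,v)f_{uv}\Big).\tag{2}$$

Write $g\equiv g'$ if $\psi(gF)=\psi(g'F)$ for all monomials $F$. We have $f_{uv}^2\equiv0$. By Lemma 2, the three products of two edges on $\{a,b,c\}$ are equivalent, and we denote any of them by $f_{abc}$. For distinct nodes $a,b,c,d$, we claim that
$$R_{abcd}=f_{ab}f_{cd}+f_{ac}f_{bd}+f_{ad}f_{bc}-f_{abc}-f_{abd}-f_{acd}-f_{bcd}\equiv0.$$

Every term of $\psi(R_{abcd}F)$ is zero unless $E$ and $F$ form three trees, each of which meets $\{a,b,c,d\}$. By symmetry, suppose that $c$ and $d$ share a tree. The terms that create no cycle are
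$$f_{ac}f_{bd}+f_{ad}f_{bc}-f_{ac}f_{bc}-f_{ad}f_{bd}.$$
Subdivide the edges of $F$, attach a new leaf to each of $a,b,c,d$, and use these leaves as the endpoints of the two added edges. By Lemma 2, the four values do not change. They now come from a test forest, and the claim follows from Equation 1.

Next, for any numbers $\ell_u$ that sum to zero,
$$\Big(\sum_{u<v}\ell_u\ell_vf_{uv}\Big)^2\equiv2\sum_{a<b<c<d}\ell_a\ell_b\ell_c\ell_d\,R_{abcd}\equiv0.\tag{3}$$
Indeed, products of disjoint edges have the same coefficient on both sides. The coefficient of $f_{abc}$ on the left is $2\ell_a\ell_b\ell_c(\ell_a+\ell_b+\ell_c)$, which equals $-2\ell_a\ell_b\ell_c\sum_{d\notin\{a,b,c\}}\ell_d$.

Now let $o$ be a node outside the boundary. Put
$$W=\sum_u w(o,u)>0,\qquad w'(u,v)=w(u,v)+\frac{w(o,u)\,w(o,v)}{W}\quad(u,v\ne o).$$
The exponent in Expression 2 is $Q+Q'$, where $Q'=\sum w'(u,v)f_{uv}$ does not involve $o$, and
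$$Q=-\frac1W\sum_{u<v}\ell_u\ell_vf_{uv},\qquad \ell_o=-W,\quad \ell_u=w(o,u)\ \ (u\ne o).$$
By Equation 3, $\exp Q\equiv1+Q$. Monomials with no edge at $o$ contribute nothing, so Expression 2 equals $\sum_u w(o,u)\,\psi(f_{ou}\exp Q')$. In each remaining tree, $o$ is a leaf and can be deleted. Expression 2 is therefore $W$ times the same expression for the weights $w'$ on the other nodes.

We eliminate all nodes outside the boundary in this way, and evaluate what is left by enumeration. The updates are those of Gaussian elimination on the Laplacian, which gives the stated bounds. □

### 4.2 Approximate Averaging

The probability that $x$ causes $y$ can be exponentially small, so direct sampling does not give small relative error. We use the freedom to move the root.

**Theorem 5** *For a score-equivalent metric, the probability that $x$ causes $y$ can be estimated within a factor $1\pm\epsilon$, with probability at least $3/4$, in time polynomial in the input size and $1/\epsilon$.*

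**Proof:** Let $\mathcal R$ be the event that $x$ is the root of the tree containing $y$. For $B\in\mathcal R$, let $\nu(B)$ be the number of nodes of that tree whose path to $y$ contains $x$, counting $x$ itself. Moving the root to each of these nodes, for each $B\in\mathcal R$, produces every branching in which $x$ causes $y$ exactly once. Scores are unchanged, so under the posterior distribution,
$$p(x\text{ causes }y)=p(\mathcal R)\cdot \mathrm E[\nu\mid\mathcal R].$$
By the first form of the matrix-tree theorem, we can compute $p(\mathcal R)$ and sample conditionally on $\mathcal R$. Because $1\le\nu\le n$, the variance of $\nu$ is at most $n$ times its squared mean. By Chebyshev's inequality, $\lceil4n/\epsilon^2\rceil$ samples suffice. □

### 4.3 Search

We may also want the best network that supports a causal hypothesis.

**Theorem 6** *For a score-equivalent metric, a highest-scoring branching in which $x$ causes $y$ can be found in polynomial time. So can a highest-scoring branching in which $x$ causes $y$ and $y$ causes $z$.*

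**Proof:** Let $X=\{x\}$ in the first case and $X=\{x,z\}$ in the second. We need a forest $F$ of maximum weight in which every node of $X$ is connected to $y$, and no two nodes of $X$ are connected in $F-y$. We then root the tree containing $y$ at $x$.

Define two matroids on the edges of the complete graph on $U\cup\{\rho\}$. A set is independent in the first if it has no cycle after $y$ is identified with $\rho$. It is independent in the second if it has no cycle after the edges at $y$ are discarded and all of $X$ is identified with $\rho$.

A base of the first matroid has $n-1$ edges. It consists of a forest $F$ on $U$ and one edge to $\rho$ from each tree that does not contain $y$. This base is independent in the second matroid exactly when every component of $F-y$ that meets $X$ has only one node of $X$ and no edge to $\rho$. That is the required condition on $F$.

A maximum-weight common independent set of a given size in two matroids can be found in polynomial time [Lawler, 1975]. We use the weights $\log w$, and compare their sums exactly by comparing products. □

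## 5 The Role of Prior Equivalence

For causal networks, CGH recommend likelihood equivalence but not equivalence of priors. Their prior on structures is
$$p(B)\propto\kappa^{\delta(B)},\tag{4}$$
where $\delta(B)$ counts the arcs that lie in exactly one of $B$ and a *prior network*. We show that Theorems 5 and 6 fail for this prior unless NP has randomized polynomial algorithms. The following lemma, proved in Section A.3, lets a database encode a graph.

**Lemma 7** *Given a connected simple graph $G$ on $n\ge2$ nodes and a positive integer $\sigma$, we can construct a database over $n$ binary variables in time polynomial in $n$ and $\sigma$ with the following property. All rooted spanning trees of $G$ have the same BDeu likelihood, and every other branching has at most $2^{-\sigma}$ times that likelihood.*

**Theorem 8** *Fix a rational $0<\kappa<1$ and $\epsilon>0$. With the BDeu likelihood and the prior of Equation 4, it is NP-hard to approximate either of the following within a factor $2^{n^{1-\epsilon}}$: the probability that $x$ causes $y$, or the highest score of a branching in which $x$ causes $y$. The prior network may itself be a branching.*

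**Proof:** It is NP-complete to decide whether a directed graph $H$ has a simple path from $s$ to $y$ through $x$, for distinct nodes $s,x,y$ [Fortune et al., 1980]. We may assume that $H$ has no loops and that every node is reachable from $s$. Add a node $s'$ and the arc $s'\to s$, and let $e$ be the resulting number of arcs.

Form $G$ by replacing each arc $u\to v$ with its own undirected path $u,t_1,\dots,t_\ell,v$. The prior network has uniform tables and contains the arcs $u\to t_1\to\dots\to t_\ell$ of every such path. The prior probability of a rooted spanning tree of $G$ is then proportional to $\kappa^{2j}$, where $j$ is the number of prior arcs that it lacks.

Each directed spanning tree of $H$ rooted at $s'$ gives a tree with $j=0$: we omit the edge $t_\ell v$ for every unused arc. Scale the scores so that trees with $j=0$ have score one. There are at most $n^n$ branchings, and their priors differ by at most a factor $\kappa^{-2n}$. By Lemma 7, we can therefore make the total score of the branchings that are not rooted spanning trees of $G$ at most $\kappa^{2\ell}$. The number of rooted spanning trees is at most $J=n(\ell+2)^e$.

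If the required path exists, it extends to a directed spanning tree of $H$. Hence $x$ causes $y$ in a branching of score one, and the probability of this assertion is at least $1/(J+1)$.

Conversely, suppose that $x$ causes $y$ in a rooted spanning tree with $j<\ell$. No replacement path is directed entirely backward. The root therefore lies on the path replacing $s'\to s$, and the tree path from $s$ to $y$ yields a simple directed path of $H$ through $x$. Thus, if there is no such path, the highest score is at most $\kappa^{2\ell}$ and the probability is at most $(J+1)\kappa^{2\ell}$.

Finally, $n\le e(\ell+2)$. If $\ell$ is a sufficiently large fixed power of $e$, then $\kappa^{-2\ell}/(J+1)^2>2^{2n^{1-\epsilon}}$, and either approximation distinguishes the two cases. □

## 6 Summary

We have determined which causal propositions can be averaged exactly over branchings under a score-equivalent metric. Balanced propositions require only Gaussian elimination, and all others are #P-hard. In particular, indirect causation is hard to average in the very case where search is easy.

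We have also seen that score equivalence, which does not move the complexity boundary found by CGH, does move it for causal questions. It makes relative approximation and constrained search polynomial for the assertion that $x$ causes $y$. We have not determined which other unbalanced propositions admit relative approximation.

## Appendix: $\phi$-AVERAGE is #P-Hard for Unbalanced $\phi$

In Section A.1, we encode a matrix in a graph with complex edge weights. In Section A.2, we remove the weights and complete the reduction. In Section A.3, we prove the lemmas.

The weights are chosen so that all effective conductances cancel, while pairs of disjoint paths still contribute. This idea was suggested by the field theory of loop-erased walks, in which a quartic interaction leaves the two-point function unchanged [Wiese and Fedorenko, 2019]. We use no result from that theory.

### A.1 Reduction from PERMANENT

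The following problem is #P-hard [Valiant, 1979].

PERMANENT
INSTANCE: A $t\times t$ matrix $A$ of zeros and ones.
QUESTION: What is $\operatorname{per}A$, the number of permutations $\tau$ with $A_{i\tau(i)}=1$ for all $i$?

Let $h$ be the number of ones in $A$. We may assume that $h\ge t$. Let $\omega$ be a primitive cube root of unity.

We construct a bipartite graph $N$ whose nodes are *sites* and *hubs*. There are $3t+2$ sites: the *rungs* $\{p_i,q_i\}$ for $0\le i\le t$, and one site $g_j$ for each column $j$. For each entry $A_{ij}=1$, there is a *triple* of hubs, of classes $0$, $1$, and $2$. Each hub of the triple is joined to the five sites
$$p_{i-1},\ q_{i-1},\ p_i,\ q_i,\ g_j.$$
Every edge at a hub of class $k$ has weight $\omega^k$. The terminals are $a=p_0$, $b=q_0$, $c=p_t$, and $d=q_t$.

We use $Z(ac|bd)$ to denote the total weight of the spanning forests of $N$ with two trees, one containing $a$ and $c$ and the other containing $b$ and $d$. We use the same notation for other partitions of the terminals. The proofs of the next two lemmas are in Section A.3.

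**Lemma 9** $Z(ac|bd)=125^{\,h-t}\,6^t\,2^{t-1}\operatorname{per}A$.

**Lemma 10** $Z(ac|bd)=Z(ad|bc)=-Z(abc|d)=-Z(abd|c)$.

### A.2 Proof of #P-Hardness

We first prove a statement about unweighted graphs.

**Theorem 11** *Let $\phi$ be unbalanced. Given a simple graph with marked nodes and an unmarked root, it is #P-hard to count the spanning trees that satisfy $\phi$.*

**Proof:** Fix a test forest $C$ for which
$$\Delta=\phi(T_{cd})+\phi(T_{dc})-\phi(T_{cc})-\phi(T_{dd})\ne0.$$
Join $C$ to $N$ by identifying their terminals. Give the edges of $C$ weight one, and give the edges of class $k$ an indeterminate weight $z_k$. Let $\Phi(z_0,z_1,z_2)$ be the total weight of the spanning trees that contain $C$ and satisfy $\phi$.

A set of edges of $N$ completes $C$ to a spanning tree exactly when it is a spanning forest of two trees that separates $c$ from $d$. Its partition of the terminals is $ac|bd$, $ad|bc$, $abc|d$, or $abd|c$. All nodes of $N$ are unmarked, so contracting these two trees is neutral. The value of $\phi$ in the four cases is therefore $\phi(T_{cd})$, $\phi(T_{dc})$, $\phi(T_{cc})$, and $\phi(T_{dd})$, respectively. By Lemmas 9 and 10,
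$$\Phi(1,\omega,\omega^2)=\Delta\cdot125^{\,h-t}\,6^t\,2^{t-1}\operatorname{per}A.\tag{5}$$

It remains to recover $\Phi$ from unweighted counts. For positive integers $m_0,m_1,m_2$, replace each edge of class $k$ by $m_k$ parallel paths of length two. A spanning tree either contains one of these paths in full, which it can do in $m_k2^{m_k-1}$ ways, or contains none in full, which it can do in $2^{m_k}$ ways. Up to neutral operations, these cases correspond to the presence and absence of the original edge. The number of spanning trees that contain $C$ and satisfy $\phi$ is thus
$$2^{5h(m_0+m_1+m_2)}\,\Phi(m_0/2,\ m_1/2,\ m_2/2).$$

We enforce the presence of $C$ by inclusion–exclusion over sets of deleted edges of $C$. Because $C$ is fixed, this takes a constant number of counts. The polynomial $\Phi$ has degree at most $5h$ in each variable, so its values for $1\le m_k\le5h+1$ determine its integer coefficients by interpolation. We then evaluate Equation 5 exactly in $\mathbb Z[\omega]$ and obtain $\operatorname{per}A$. □

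The path from $y$ to $\rho$ in a uniform spanning tree is distributed as a loop-erased random walk from $y$ to $\rho$ [Pemantle, 1991]. Applying Theorem 11 to "$x$ causes $y$" gives the following result.

**Corollary 12** *It is #P-hard to compute the probability that a loop-erased random walk between two given nodes of a connected, unweighted, undirected graph visits a third given node.*

We now prove the second statement of Theorem 1.

**Theorem 13** *If $\phi$ is unbalanced, then $\phi$-AVERAGE is #P-hard for binary variables, the BDeu likelihood, and a uniform prior on structures.*

**Proof:** Let $G$, with root $\rho$, be an instance of the problem in Theorem 11. If $G$ is disconnected, the answer is zero. Otherwise, let $J$ be the number of its spanning trees with an arbitrary node as root, and let $S(G)$ be the number of these that satisfy $\phi$. We can compute $J$ by the matrix-tree theorem.

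Apply Lemma 7 with $n^n2^{-\sigma}<1/2$. The posterior probability of $\phi$ is
$$\frac{S(G)+\eta_1}{J+\eta_2},\qquad 0\le\eta_1\le\eta_2<1/2.$$
Multiplying by $J$ gives a number within $\eta_2$ of $S(G)$, so we obtain $S(G)$ by rounding.

Let $G^+$ be $G$ with a new leaf attached to $\rho$. Trees of $G^+$ rooted at an old node contribute $S(G)$ to $S(G^+)$. Trees rooted at the new leaf give $\phi$ the same value as the corresponding trees of $G$ rooted at $\rho$. The required count is therefore $S(G^+)-S(G)$. □

### A.3 Proof of Lemmas

**Proof of Lemma 7:** Assign to the nodes distinct nonzero linear forms on $\{0,1\}^{\lceil\log_2(n+1)\rceil}$, with arithmetic modulo 2. For each edge $uv$ of $G$, create a block with one case for each point of this space. In this block, each variable takes the value of its own form, except that $v$ copies $u$. Every variable is uniform in the block, and every pair other than $\{u,v\}$ is exactly independent. Repeat all blocks equally often, and let $m$ be the total number of cases.

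Let $G$ have $e$ edges. All adjacent pairs have the same table of frequencies, with entries $(1\pm1/e)/4$, and hence the same weight $\Lambda$ in both directions. All other pairs have the uniform table and a common weight $\mu$. (Set $\mu=1$ if there are no such pairs.)

By Stirling's formula, the logarithm of a BDeu arc weight is $mI+O(\log m)$, where $I$ is the empirical mutual information and the implied constant depends only on $N'$. We have $I=0$ for nonadjacent pairs, and $I\ge1/(2e^2)$ for adjacent pairs by Pinsker's inequality. Consequently, some $m$ polynomial in $n$ and $\sigma$ gives $\max(1,\mu)\le2^{-\sigma}\Lambda$.

A rooted spanning tree of $G$ has weight $\Lambda^{n-1}$. Any other branching has at most $n-1$ arcs, of which at most $n-2$ lie in $G$. Its weight is at most $\Lambda^{n-2}\max(1,\mu)$. □

**Proof of Lemma 9:** Let $L$ be the Laplacian of $N$. Its diagonal entry at a hub of class $k$ is $5\omega^k$. Its diagonal entry at a site is zero, because $1+\omega+\omega^2=0$.

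Group the forests according to their paths $\gamma$ from $a$ to $c$ and $\gamma'$ from $b$ to $d$. The second form of the matrix-tree theorem gives
$$Z(ac|bd)=\sum_{\gamma,\gamma'\text{ node-disjoint}}w(\gamma)\,w(\gamma')\det L_{-(\gamma\cup\gamma')}.$$

Expand each determinant over permutations. A fixed point contributes its diagonal entry. A directed cycle of length two or more contributes minus the product of the weights along it. Thus, $Z(ac|bd)$ is a sum over *configurations*, each consisting of the two paths and some directed cycles, all disjoint, that together cover every site. The weight of a configuration has

- a factor $-1$ for each cycle;
- a factor $\omega^{2k}$ for each hub of class $k$ that is used;
- a factor $5\omega^k$ for each hub of class $k$ that is unused.

We first cancel the configurations in which some triple is partly used. Take the first such triple in a fixed order, and suppose that $u\in\{1,2\}$ of its hubs are used. Its hubs have the same neighbors, so shifting their roles cyclically gives another configuration. The shift multiplies the weight by $\omega^{2u+(3-u)}=\omega^u$. The three configurations in each orbit therefore have total weight zero. In the configurations that remain, each triple is either *full*, with factor $1$, or unused, with factor $125$.

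Next, we locate the full triples. The graph is bipartite, so each cycle has as many hubs as sites, and each path has one fewer hub than sites. There are $3t+2$ sites, and hence $3t$ used hubs and $t$ full triples. Every $g_j$ is covered, so every column has a full triple, and therefore exactly one.

In particular, no $g_j$ links two full triples. If row $i$ had no full triple, no path could pass from the rungs before $i$ to the remaining rungs. Hence every row also has exactly one full triple. The full triples thus form a permutation counted by $\operatorname{per}A$, and the unused triples contribute $125^{h-t}$.

Finally, fix this permutation. The full triples form a chain in which consecutive triples share a rung. Each path must meet every rung, and the paths are disjoint, so each contains exactly one site of every rung. Both paths therefore cross the triples in order, and no cycle meets a rung.

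In the triple for entry $(i,j)$, the two path segments match $\{p_{i-1},q_{i-1}\}$ with $\{p_i,q_i\}$ either straight or crossed. For each matching, there are two ways to cover $g_j$.

1. The site $g_j$ lies on one of the two segments. That segment uses two hubs and the other uses one. These arrangements contribute $2\cdot3!=12$.

2. The site $g_j$ forms a cycle of length two with one hub, and each segment uses one hub. These arrangements contribute $-3!=-6$.

Each matching therefore contributes $6$. The path from $p_0$ ends at $p_t$ exactly when the number of crossed matchings is even, which holds for $2^{t-1}$ choices. Each permutation thus contributes $125^{h-t}\,6^t\,2^{t-1}$. □

**Proof of Lemma 10:** Consider the vector that equals $1$ at $g_1$, equals $1/5$ at each hub adjacent to $g_1$, and is zero elsewhere. It lies in the kernel of $L$. At an adjacent hub of class $k$, we obtain $5\omega^k/5-\omega^k=0$. At any other hub, every term is zero. At a site, we obtain a multiple of $1+\omega+\omega^2$.

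The vector vanishes on the terminals, so $\det L_{-\{u,v\}}=0$ for any two terminals $u$ and $v$. By the matrix-tree theorem, the forests of two trees that separate $u$ from $v$ have total weight zero.

Let $Z_u$ be the weight of the partition that separates terminal $u$ from the other three. The six resulting equations are
$$
\begin{aligned}
Z_a+Z_b=Z_c+Z_d&=-Z(ac|bd)-Z(ad|bc),\\
Z_a+Z_c=Z_b+Z_d&=-Z(ab|cd)-Z(ad|bc),\\
Z_a+Z_d=Z_b+Z_c&=-Z(ab|cd)-Z(ac|bd).
\end{aligned}
$$
The equalities on the left imply $Z_a=Z_b=Z_c=Z_d$. Those on the right then imply that each of the three pairings has weight $-Z_a$. □
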